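\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb}

\def\trans{^{\sf T}}
\def\Gn{\mathbb{G}_n}
\def\Pbb{\mathbb{P}}
\def\Rbb{\mathbb{R}}
\def\Qsc{\mathcal{Q}}
\def\Tsc{\mathcal{T}}
\def\Usc{\mathcal{U}}
\def\ave{\mathop{\rm ave}}
\def\wh{\widehat}

\begin{document}

\title{A short proof of the limiting distribution of the variance component score test for longitudinal RNA-seq data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The variance of RNA-seq measurements depends on their mean, and tests for such data are therefore often weighted by a nonparametric variance estimate. For one such test, tcgsaseq, Agniel and Hejblum obtain a mixture of chi-squares as the null limit. Their argument invokes weak convergence of a residual process and leaves its central step unproved, and the usual way to complete it relies on entropy bounds and chaining. We give a short, complete proof. It applies the Cauchy--Schwarz inequality to a Fourier integral, so that only variances of sums of independent terms have to be computed. The statistic and the mixing coefficients are unchanged. The working covariance may be non-diagonal and misspecified, and its estimate may converge arbitrarily slowly. Since the original statement lists no regularity conditions, we supply them, and we check the condition on the weights for the local linear smoother with a data-driven bandwidth. Two examples show that the limit can fail if the weights are merely consistent or if the null mean is misspecified.
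\end{abstract}

\noindent{\it Key words}: Estimated weights; Fourier transform; Heteroscedasticity; RNA-seq data; Variance component testing

\section{Introduction}

Sequencing experiments record gene expression as counts, which remain heteroscedastic after a logarithmic transformation. A common remedy is to smooth variances against means and to use the fitted curve for weighting \citep{Law2014}. \citet{AH2017} built a gene set test for longitudinal studies on this idea, and it was later developed for gene-wise analysis \citep{Gauthier2020}. Their main theoretical result is that the test statistic converges under the null to a mixture of $\chi^2_1$ variables, with coefficients that depend on the estimated weights only through their limit.

The difficulty is that the weights are computed from the same residuals that they multiply. \citet{AH2017} write the resulting error as a Stieltjes integral against a residual process indexed by all covariates and visit times. They appeal to the weak convergence of this process, and assert without proof that the integral vanishes when the weights are consistent. Consistency does not suffice, as we show in Section \ref{examples}; see \citet{EG2026} for a related example in another setting.

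Several rigorous approaches to problems of this kind are available. Regression with nonparametric weights was analyzed by \citet{Carroll1982} and \citet{Robinson1987}, and for longitudinal data by \citet{CM2005}. Cross-fitting removes the dependence between weights and residuals \citep[for example,][]{ZZ2026}, but it changes the statistic. Leave-one-out stability \citep{Chen2022} keeps the statistic, but would have to be established for the whole fitting procedure, including the choice of bandwidth. The most direct route that we know of is given by Theorems 2.1 and 3.1 of \citet{VW2007}. It requires a Donsker or entropy condition for a class containing the weights, and rests on maximal inequalities proved by chaining. \citet{Andrews1991} avoids chaining by expanding smooth functions in series. If the weights are viewed as functions of the covariates, however, that method needs more derivatives of the variance curve as more continuous covariates are added.

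In this article, we prove the limit by expanding the weights as functions of the \emph{fitted means}. Each fitted mean enters the working covariance through a single evaluation of the variance curve. One derivative of the curve therefore controls one derivative in every coordinate at once, and this is enough for a Fourier argument in any dimension. The separate tools are not new. Bounding an expansion by Cauchy--Schwarz follows \citet{Andrews1991}, and the product weight we use is that of Sobolev spaces of mixed smoothness \citep[see][]{KSU2015}. We handle the coefficients in the fitted means with a finite net, a device that goes back to Le Cam and appears in Theorem 2.3 of \citet{VW2007}. Our contribution is to combine them into a short proof for this test.

The argument is simpler than the existing routes in three respects. First, it uses no weak convergence of processes, entropy bound or chaining. Second, one inequality covers diagonal and non-diagonal covariances and any number of covariates. Third, that inequality holds for all weight functions simultaneously, so the dependence of the weights on the residuals, on the other genes and on the bandwidth never has to be tracked.

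We state the result in Section \ref{method} and derive it in Section \ref{properties}. Section \ref{estimation} treats the estimators used in tcgsaseq, Section \ref{examples} gives two counterexamples to the unqualified claim, and Section \ref{discussion} closes with comments on scope. The Supplementary Material holds the remaining details of the proofs.

\section{Variance component score test with estimated weights}
\label{method}

\subsection{Problem setup}

Let $V_1,\dots,V_n$ be independent and identically distributed records, one per subject. The record $V_i$ contains the normalized expression $y_i$ of $p$ genes at $n_i$ visits, and the design $\tilde x_i=(x_i,t_i)$ of baseline covariates and visit times. The matrices $X_i$ and $\Phi_i$ are functions of $\tilde x_i$. The first holds the intercepts and covariates, and the second holds $pK$ columns of time effects. We use no block structure, so the test for homogeneous gene sets is covered too. We write as though $n_i$ were constant. If it varies over a finite set, the proof applies to each value separately after multiplying $\Phi_i$ by the indicator of that value.

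With $e_i=y_i-X_i\alpha$, the null hypothesis is
\begin{align}\label{null}
E(e_i\mid\tilde x_i)=0 .
\end{align}
This is the centering on which the proof in \citet{AH2017} relies. It puts no restriction on the covariance of $y_i$ or the shape of its distribution.

For a function $\psi$ of one record, set
\[
\Pbb\psi=\int\psi\,d\Pbb,\qquad \Gn\psi=n^{-1/2}\sum_{i=1}^n\{\psi(V_i)-\Pbb\psi\},
\]
where $\Pbb$ is the law of $V_i$ and any estimates in $\psi$ are held fixed in the integral. Euclidean norms of vectors and matrices are written $|\cdot|$. For $A\subseteq\{1,\dots,d\}$, let $\partial_A$ denote weak differentiation \emph{once} in each coordinate of $A$, with $\partial_\emptyset f=f$. For a continuous function $f$ on $\Rbb^d$, put
\[
\|f\|_*=\max_A\|\partial_Af\|_\infty ,
\]
taking also the maximum over entries if $f$ is matrix-valued. A real function $f$ has Lipschitz constant at most $\sqrt d\,\|f\|_*$.

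\subsection{The test statistic}

The statistic of \citet{AH2017} is
\begin{align}\label{stat}
\wh Q=|\wh q|^2,\qquad
\wh q=n^{-1/2}\,\wh\Sigma_\xi^{1/2}\sum_{i=1}^n\Phi_i\trans\wh W_i\,(y_i-X_i\wh\alpha),
\end{align}
where $\wh\Sigma_\xi$ is positive semidefinite and $\wh W_i=\wh\Sigma_i^{-1}$ is the inverse working covariance. We write
\[
\wh W_i=\wh G\{m_i(\wh\gamma)\},\qquad m_i(\gamma)=m(\tilde x_i,\gamma)\in\Rbb^d .
\]
Here $m$ is known, $\wh\gamma$ is a finite-dimensional estimate, and $\wh G$ is a random continuous function whose values are symmetric matrices. In tcgsaseq, $m_i(\wh\gamma)$ is the vector of fitted means. The choice $m_i=\tilde x_i$ allows weights that are general functions of the design. The function $\wh G$ may depend on all the data, including any number of genes outside the set.

We use three conditions, in which all limits are nonrandom.
\begin{itemize}
\item[(A)] $\wh G(u)\to_pG(u)$ for each $u$, $\wh\Sigma_\xi\to_p\Sigma_\xi$, and
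$\sqrt n(\wh\alpha-\alpha)=n^{-1/2}\sum_i\Usc_i+o_p(1)$, where $\Usc_i=\Usc(V_i)$ has mean zero and finite variance.
\item[(B)] $\wh\gamma-\gamma_0=O_p(n^{-1/2})$, and $|m_i(\gamma)-m_i(\gamma')|\le M_i|\gamma-\gamma'|$ for some $M_i=M(\tilde x_i)$. The moments $EM_i^2$ and $E(|\Phi_i||X_i|)$ are finite, and $E[|\Phi_i|^2|e_i|^2\{1+|m_i(\gamma)|^2\}^d]$ is bounded for $\gamma$ near $\gamma_0$.
\item[(C)] $\|\wh G\|_*=O_p(1)$, and $G$ is continuous with $\|G\|_*<\infty$.
\end{itemize}
Condition (A) expresses the consistency and influence function assumptions of the original argument. For a bounded design and linear fitted means, the moment conditions in (B) ask only that $y_i$ have finite variance. Condition (C) supplies what is missing from the original argument, and we verify it in Section \ref{estimation}.

Define
\[
W_i=G\{m_i(\gamma_0)\},\qquad \Tsc_i=W_i\Phi_i\Sigma_\xi^{1/2},\qquad
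\Qsc_i=\Tsc_i\trans e_i-E(\Tsc_i\trans X_i)\,\Usc_i .
\]
The main result is the following. \emph{Under (A)--(C) and the null hypothesis \eqref{null},}
\begin{align}\label{limit}
\wh Q\longrightarrow\sum_{l=1}^{pK}\tilde a_l\,\chi^2_{1,l}\quad\text{\emph{in distribution,}}
\end{align}
\emph{where the $\chi^2_{1,l}$ are independent $\chi^2_1$ variables and the $\tilde a_l$ are the eigenvalues of $\Gamma={\rm Cov}(\Qsc_i)$.}

This is display (8) in the arXiv version of \citet{AH2017}, with the same coefficients. The matrix $W_i$ need not be the inverse of the true covariance, and $\Gamma$ and $\Sigma_\xi$ may be singular.

\section{Properties of the test statistic}
\label{properties}

We begin with an inequality for sums with an arbitrary weight function, and then deduce \eqref{limit} from it.

\subsection{A bound for all weight functions}

Let $w(z)=\prod_{r=1}^d(1+z_r^2)$ and $\|f\|_w^2=\int_{\Rbb^d}f^2/w$. Constants $C$ depend only on $d$. Let $\epsilon\in\Rbb$ and $u\in\Rbb^d$ be nonrandom functions of one record, with $E\{\epsilon^2w(u)\}<\infty$. We claim that there is a random variable $Z_n$ such that, \emph{simultaneously for all continuous real $f$ with $\|f\|_*<\infty$},
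\begin{align}\label{key}
|\Gn\{\epsilon f(u)\}|\le Z_n\,\|f\|_w^{1/3}\,\|f\|_*^{2/3},
\qquad EZ_n^2\le C\,E\{\epsilon^2w(u)\}.
\end{align}

To see this, let $c$ be the unitary Fourier transform of $w^{-1/2}f$. Note that $|\partial_Aw^{-1/2}|\le w^{-1/2}$ and that $1/w$ is integrable. Plancherel's identity and the product rule therefore give
\begin{align}\label{planch}
\int|c|^2=\|f\|_w^2,\qquad
\int w|c|^2=\sum_A\int\{\partial_A(w^{-1/2}f)\}^2\le C\|f\|_*^2 .
\end{align}
In particular $c$ is integrable, so Fourier inversion holds at every point. By Fubini's theorem,
\[
\Gn\{\epsilon f(u)\}=(2\pi)^{-d/2}\int c(k)S_n(k)\,dk,\qquad
S_n(k)=\Gn\{\epsilon\,w(u)^{1/2}\exp({\rm i}k\trans u)\}.
\]
The Cauchy--Schwarz inequality now separates $f$ from the data:
\[
|\Gn\{\epsilon f(u)\}|^2\le\int w^{2/3}|c|^2\ \cdot\int w^{-2/3}|S_n|^2 .
\]
By H\"older's inequality and \eqref{planch}, the first factor is at most $C\|f\|_w^{2/3}\|f\|_*^{4/3}$. The second factor does not involve $f$. Its mean is at most $C\,E\{\epsilon^2w(u)\}$, because $E|S_n(k)|^2\le E\{\epsilon^2w(u)\}$ for every $k$ and $w^{-2/3}$ is integrable. This proves \eqref{key}.

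\subsection{Limiting distribution of the estimated statistic}

Since \eqref{key} holds for all $f$ at once, it applies to the entries of $\wh G-G$, however they depend on the sample. In Section \ref{twolimits} we deduce the first of the following limits from \eqref{key}, and the second from the law of large numbers:
\begin{gather}
\Gn\{\Phi\trans(\wh W-W)e\}\to_p0,\label{L1}\\
\wh H=n^{-1}\sum_{i=1}^n\Phi_i\trans\wh W_iX_i\to_pE(\Phi_i\trans W_iX_i).\label{L2}
\end{gather}
Put $b_n=\sqrt n\,\wh\Sigma_\xi^{1/2}\,\Pbb(\Phi\trans\wh We)$. Then \eqref{stat} reads
\[
\wh q=b_n+\wh\Sigma_\xi^{1/2}\left\{\Gn(\Phi\trans\wh We)-\wh H\sqrt n(\wh\alpha-\alpha)\right\}.
\]
By \eqref{L1}, \eqref{L2}, (A) and the continuity of the matrix square root,
\begin{align}\label{expansion}
\wh q=b_n+\Gn\Qsc+o_p(1).
\end{align}

So far the null hypothesis has not been used. With the estimates held fixed, $\Phi\trans\wh W$ is a function of the design alone, so \eqref{null} gives $b_n=0$ exactly. The central limit theorem then shows that $\wh q$ converges in distribution to $\Gamma^{1/2}N$, with $N$ standard normal. Hence $\wh Q$ converges to $N\trans\Gamma N$, and diagonalizing $\Gamma$ gives \eqref{limit}. The same last step applies to the statistic with known parameters, which is already the squared norm of a normalized sum of independent centered terms.

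\section{Estimation}
\label{estimation}

We now connect the conditions to the estimators described by \citet{AH2017}. In this section $X_i$ and $\Phi_i$ are bounded. The fitted means $\wh m_{ijt}$, for gene $j$ at visit $t$, come from a preliminary least squares regression on covariates and time effects. With finite variances and a design of full rank, its coefficients $\wh\gamma$ are $\sqrt n$-consistent for the population coefficients $\gamma_0$, and (B) holds.

\subsection{Estimating model parameters}

The expansion of $\wh\alpha$ in (A) is classical for unweighted least squares. For a weighted fit it follows from the limits already obtained. Let $D_i$ be $X_i$ or $(X_i,\Phi_i)$, and regress $y_i$ on $D_i$ with any weights that converge pointwise and satisfy (C). The proofs of \eqref{L1} and \eqref{L2} do not involve $\wh\alpha$, and they hold with $D_i$ in place of $\Phi_i$ and $X_i$. Under \eqref{null}, the fitted coefficients therefore have influence function
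\[
\{E(D_i\trans W_iD_i)\}^{-1}D_i\trans W_ie_i ,
\]
provided that the inverse exists. Its components corresponding to $X_i$ form $\Usc_i$.

\subsection{Estimating the mean-variance relationship}

Given an estimated variance curve $\wh\omega$, the working covariance at a vector of means $u$ is
\[
\wh\Sigma(u)=\wh\Sigma_a+{\rm diag}\{\wh\omega(u_1),\dots,\wh\omega(u_d)\},\qquad \wh G=\wh\Sigma^{-1},
\]
where $\wh\Sigma_a$ converges in probability to a positive semidefinite matrix. Repeated use of $\partial_r\wh G=-\wh G(\partial_r\wh\Sigma)\wh G$ writes $\partial_A\wh G$ as a finite sum of products of $\wh G$ and of terms $\partial_B\wh\Sigma$ with $\emptyset\ne B\subseteq A$. No coordinate is differentiated twice, so $\wh\omega''$ never appears. The requirements on $\wh G$ in (A) and (C) thus hold whenever
\begin{align}\label{lip}
\sup|\wh\omega-\omega|\to_p0\qquad\text{and}\qquad{\rm Lip}(\wh\omega)=O_p(1)
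\end{align}
for some Lipschitz function $\omega$ bounded away from zero and infinity.

The same calculation covers a working correlation matrix with a positive definite limit. It also covers the weights of a mixed model fit, in which $\Phi_i\wh\Sigma_\xi\Phi_i\trans$ is added to the covariance. For these, append the entries of $\Phi_i$ to $m_i$, and truncate the new arguments of $\wh\Sigma$ to their bounded ranges.

In tcgsaseq, $\wh\omega$ is the local linear regression of the squared residuals $\wh v_{ijt}$ on $\wh m_{ijt}$, pooled over $P$ genes. The gene-level version uses the gene averages $(\wh m_j,\wh v_j)$ instead. With kernel $\kappa$, bandwidth $h$ and $\kappa_b(s)=s^b\kappa(s)$,
\begin{align}\label{loclin}
\wh\omega=\frac{S_{02}S_{10}-S_{01}S_{11}}{S_{00}S_{02}-S_{01}^2},\qquad
S_{ab}(u)=\ave\ \frac{\wh v^{\,a}}{h}\,\kappa_b\!\left(\frac{\wh m-u}{h}\right),
\end{align}
where $\ave$ stands for $n^{-1}\sum_{ijt}$ or $P^{-1}\sum_j$. We assume that $\kappa\ge0$ and $\kappa(0)>0$. For $b=0,1,2$, we assume that $\kappa_b$ is Lipschitz, that $\kappa_b'$ has bounded variation, and that $(1+|s|)(|\kappa_b|+|\kappa_b'|)$ is integrable. The Gaussian, Epanechnikov, triangular and tricube kernels all qualify.

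Let $m_{ijt}$ and $v_{ijt}$ be the fitted means and squared residuals at $\gamma_0$, and let $I$ be a compact interval of positive length containing all possible values of $m_{ijt}$. We may continue $\wh\omega$ as a constant on each side of a slight enlargement of $I$, since with probability tending to one this leaves $\wh Q$ unchanged. Section \ref{smoother} proves \eqref{lip} in each of two cases, provided that the limiting curve is positive on $I$.
\begin{itemize}
\item[(i)] \emph{Either smoother, with $h\to_ph_0>0$.} We have $\ave\wh v=O_p(1)$, each $S_{ab}(u)$ has a nonrandom limit in probability, and the limiting denominator in \eqref{loclin} is positive on $I$. For fixed $P$ the first two requirements are automatic.
\item[(ii)] \emph{The pooled smoother, with $n^{-1/4}\le h\to_p0$.} The number $P$ is fixed and expression has finite fourth moments. The functions
\[
F_a(s)=E\sum_{j,t}v_{ijt}^a\,1\{m_{ijt}\le s\},\qquad a=0,1,
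\]
have densities $\lambda$ and $\omega\lambda$ respectively, where $\omega$ is Lipschitz, $\lambda$ is bounded, and $\inf_I\lambda>0$.
\end{itemize}
In neither case is $\omega$ required to give the true variance of any gene.

\paragraph{Practical considerations}
In both cases $h$ may depend on the data in any way. In particular, (ii) allows cross-validation over $[n^{-1/4},\bar h_n]$ for any $\bar h_n\to0$, a range that can include the usual order $n^{-1/5}$. If extreme means are too sparse for these conditions to hold, one may choose a smaller interval $I$. The result then applies to the curve held constant beyond it.

\section{Two examples}
\label{examples}

\citet{AH2017} describe their limit as valid without any model, and their proof asks only that the weights be consistent. Taken literally, neither assertion is correct. Both examples below have one gene, one visit, $\Phi_i=t_i$ and $\wh\Sigma_\xi=1$.

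\subsection{Consistent but rough weights}

Let $t_i$ be uniform on $[-1,1]$ and let $y_i$ be an independent fair sign. Take $X_i=1$, $\wh\alpha=\bar y$ and $m_i=t_i$. Let $\wh G$ interpolate the values $1+n^{-1/4}y_it_i$ linearly between the points $t_i$, and be constant beyond them. Then $\sup|\wh G-1|\le n^{-1/4}$, and \eqref{null}, (A) and (B) hold. However,
\[
n^{-1/4}\,\wh q=n^{-3/4}\sum_it_i(y_i-\bar y)+n^{-1}\sum_it_i^2(1-y_i\bar y)\to_p1/3,
\]
so $\wh Q$ diverges. Thus (C) cannot simply be omitted.

\subsection{A misspecified null mean}

Let $y_i$ and $t_i$ be independent fair signs and put $x_i=2y_i+t_i$. Since $x_i$ determines $y_i$, we have both $E(y_i\mid t_i)=E(y_i)$ and $E(y_i\mid t_i,x_i)=E(y_i\mid x_i)$. This is the null hypothesis as worded in \citet{AH2017}, but \eqref{null} fails for $X_i=(1,x_i)$. With unit weights, the least squares estimate tends to $(0,2/5)$, and
\[
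n^{-1/2}\,\wh q\to_pE\{t_i(y_i-2x_i/5)\}=-2/5 .
\]
Again $\wh Q$ diverges.

\section{Discussion}
\label{discussion}

Estimating the weights has two effects on the statistic. One is a random fluctuation, which \eqref{key} shows to be negligible. The other is the drift $b_n$, which is zero under \eqref{null}. The expansion \eqref{expansion} holds without any model for the mean, so it also locates the limit of the test's robustness. A wrong covariance only changes $\Gamma$, whereas a wrong null mean can produce a drift of order $\sqrt n$.

Conditions (B) and (C) are sufficient, and we do not claim that they are necessary. Our verification for the local linear smoother does not cover unbounded designs, discontinuous kernels or bandwidths below $n^{-1/4}$. As in the original proof, the weight of a subject is an estimated function evaluated at that subject's design. This excludes fitted means containing the subject's own predicted random effects.

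\section*{Supplementary Material}
\renewcommand{\thesection}{S}
\setcounter{subsection}{0}

\subsection{Properties of the test statistic}
\label{twolimits}

We need one elementary fact. Suppose that random functions $R_n$ on a Euclidean ball tend to zero in probability at each point and have Lipschitz constants $L_n=O_p(1)$. Then $\sup|R_n|\to_p0$, because for every $\delta>0$ the supremum is at most $\delta L_n$ plus the maximum over a finite $\delta$-net.

Let $\wh g$ and $g$ be corresponding entries of $\wh G$ and $G$. By this fact, (A) and (C), $\wh g\to_pg$ uniformly on each ball. Since $\|\wh g-g\|_\infty=O_p(1)$ and $1/w$ is integrable, it follows that $\|\wh g-g\|_w\to_p0$.

\subsubsection{Proof of \eqref{L1}}

Let $\epsilon$ be an entry of $\Phi$ multiplied by an entry of $e$, and set
\[
u_s=m(\tilde x,\gamma_0+n^{-1/2}s),\qquad R_n(s)=\Gn[\epsilon\{\wh g(u_s)-g(u_0)\}].
\]
Each coordinate of \eqref{L1} is a finite sum of terms $R_n(\wh s)$, where $\wh s=\sqrt n(\wh\gamma-\gamma_0)=O_p(1)$. For fixed $s$,
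\[
R_n(s)=\Gn\{\epsilon\,(\wh g-g)(u_s)\}+\Gn[\epsilon\{g(u_s)-g(u_0)\}].
\]
By \eqref{key}, (B) and (C), the first term is $O_p(1)\|\wh g-g\|_w^{1/3}=o_p(1)$. The second has mean zero and variance at most $E[\epsilon^2\{g(u_s)-g(u_0)\}^2]$, which tends to zero by dominated convergence. Finally, $R_n$ has Lipschitz constant at most
\[
\sqrt d\,\|\wh g\|_*\Big\{n^{-1}\sum_i|\epsilon_i|M_i+E(|\epsilon_i|M_i)\Big\}=O_p(1).
\]
Hence $R_n\to_p0$ uniformly on each ball, and so $R_n(\wh s)\to_p0$.

\subsubsection{Proof of \eqref{L2}}

For any $\rho>0$, the difference $|\wh g\{m_i(\wh\gamma)\}-g\{m_i(\gamma_0)\}|$ is at most
\[
\sqrt d\,\|\wh g\|_*\,|\wh\gamma-\gamma_0|\max_{j\le n}M_j
+\sup_{|u|\le\rho}|\wh g-g|(u)
+\|\wh g-g\|_\infty1\{|m_i(\gamma_0)|>\rho\}.
\]
The first two terms are $o_p(1)$, since $EM_i^2<\infty$ implies $\max_jM_j=o_p(\sqrt n)$. Multiply by $|\Phi_i||X_i|$, average over $i$, and let first $n$ and then $\rho$ tend to infinity. This shows that $n^{-1}\sum_i\Phi_i\trans(\wh W_i-W_i)X_i\to_p0$, and the law of large numbers gives \eqref{L2}. The proof of \eqref{limit} is now complete.

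\subsection{The local linear smoother}
\label{smoother}

This section establishes \eqref{lip}, including the consistency that \citet{AH2017} take as given. Because the design is bounded, $\delta=\max|\wh m_{ijt}-m_{ijt}|=O_p(n^{-1/2})$ over any fixed set of genes. For fixed $P$ it follows that $n^{-1}\sum_{ijt}|\wh v_{ijt}-v_{ijt}|=O_p(n^{-1/2})$.

\subsubsection{Case (i)}

Each $\kappa_b$ is bounded and Lipschitz, so each $S_{ab}$ has supremum and Lipschitz constant $O_p(1)$. Its limit is therefore Lipschitz, and the convergence is uniform on compact intervals by the fact in Section \ref{twolimits}. The limiting denominator and the limiting curve stay positive on a slightly larger interval than $I$, and there the quotient \eqref{loclin} satisfies \eqref{lip}. For fixed $P$, the convergence of $\ave\wh v$ and of $S_{ab}(u)$ follows from the two bounds above and the law of large numbers.

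\subsubsection{Case (ii)}

We use integration by parts, as in \citet{Nadaraya1965} and \citet{Schuster1969}. Put $\wh F_a(s)=\ave\wh v^{\,a}1\{\wh m\le s\}$. We first show that
\begin{align}\label{cdf}
\Delta=\max_{a=0,1}\,\sup_s|\wh F_a(s)-F_a(s)|=O_p(n^{-1/2}).
\end{align}
For each gene and visit, symmetrize with random signs, condition on the data, and order the subjects by $m_{ijt}$. Doob's $L^2$ inequality for the partial sums then gives
\[
E\sup_s|\Gn(v^a1\{m\le s\})|^2\le16\,Ev^{2a}.
\]
This proves \eqref{cdf} with $(m,v)$ in place of $(\wh m,\wh v)$. Replacing $m$ by $\wh m$ costs $O_p(n^{-1/2})$, because $1\{m\le s-\delta\}\le1\{\wh m\le s\}\le1\{m\le s+\delta\}$ and $F_a$ is Lipschitz. Replacing $v$ by $\wh v$ costs at most $\ave|\wh v-v|$. Thus \eqref{cdf} holds.

Since $h^2\ge n^{-1/2}$, we have $\Delta/h=O_p(h)$. Both $\kappa_b$ and $\kappa_b'$ have bounded variation. Integrating by parts against $\wh F_a-F_a$ therefore gives, uniformly over $u$ outside a null set,
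\begin{align*}
S_{ab}(u)&=\int\kappa_b(r)\,(\omega^a\lambda)(u+hr)\,dr+O_p(h),\\
hS_{ab}'(u)&=-\int\kappa_b'(r)\,(\omega^a\lambda)(u+hr)\,dr+O_p(h).
\end{align*}
As $\omega$ is Lipschitz, it follows that, uniformly within distance $\delta$ of $I$,
\begin{align}\label{orders}
\begin{aligned}
S_{0b}&=O_p(1),&\qquad S_{1b}-\omega S_{0b}&=O_p(h),\\
S_{0b}'&=O_p(1/h),& S_{1b}'-\omega S_{0b}'&=O_p(1).
\end{aligned}
\end{align}
The denominator in \eqref{loclin} equals
\[
\frac12\iint(r-r')^2\kappa(r)\kappa(r')\,\lambda(u+hr)\,\lambda(u+hr')\,dr\,dr'+O_p(h).
\]
Choose $\eta>0$ with $\kappa>0$ on $[-\eta,\eta]$. Both $h$ and $\delta/h$ tend to zero in probability. With probability tending to one, every $u$ within $\delta$ of $I$ thus has $u+hr\in I$ for all $r\in[\eta/2,\eta]$ or for all $r\in[-\eta,-\eta/2]$. The denominator is then bounded away from zero.

For any constant $\tau$, replacing $S_{1b}$ by $S_{1b}-\tau S_{0b}$ in \eqref{loclin} turns $\wh\omega$ into $\wh\omega-\tau$. Differentiate this identity at $u$, and then set $\tau=\omega(u)$. By \eqref{orders}, the numerator is $O_p(h)$ and its derivative is $O_p(1)$, while the derivative of the denominator is $O_p(1/h)$. Hence $\wh\omega-\omega=O_p(h)$ and, almost everywhere, $\wh\omega'=O_p(1)$, uniformly within $\delta$ of $I$. As a quotient of Lipschitz functions, $\wh\omega$ is absolutely continuous there, and \eqref{lip} follows.

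\end{document}
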